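# A Prékopa–Komlós Inequality for the Entropic Penalty of Sums of Bounded Independent Vectors

Claude

*Autonomous unpublished manuscript*

**Key Words:** Stochastic Programming, Chance Constraints, Entropic Penalty, Log-concavity, Vector Balancing, Duality.

## ABSTRACT

Ben-Tal's entropic penalty measures, by relative entropy, how far a decision is from satisfying random constraints in the mean. It is convex in the right-hand side thresholds for every distribution. If "in the mean" is replaced by "surely", the penalty becomes minus the logarithm of the joint probability of feasibility, and convexity is in general lost.

We show that it is lost only by a constant margin when the right-hand side is a sum of independent random vectors, each confined to a set of Euclidean diameter $\rho$. An independent log-concave vector may be added. Prékopa's inequality then holds, with no loss of probability, once each constraint is relaxed by $(\kappa+40)\rho$. Here $\kappa$ is the absolute constant in the Komlós vector balancing theorem. The margin does not depend on the number of constraints, the number of summands or the probability level. The inequality contains both Prékopa's theorem and the Komlós bound, which are used in its proof. A version for arbitrary norms is also obtained.

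For convex programs over a compact set with such a right-hand side, the same relaxation closes the duality gap of the joint chance constraint. Finally, when there is no log-concave part, the sure penalty is bounded in terms of the penalty in the mean.

## INTRODUCTION

Consider a program with a random right-hand side $b\in R^m$,

$$\text{(SP-RHS)}\qquad \inf\{g_0(x):\ g(x)\le b\}.$$

Ben-Tal [3] replaces its constraints by a penalty on the thresholds $t=g(x)$. The penalty is the least relative entropy needed to change $b$ into a random vector $z$ for which $z\ge t$ holds in the mean:

$$P_E(t)=\inf\{I(f_z,f_b):\ Ez\ge t\}.$$

This function is convex whatever the law of $b$. However, it vanishes for all $t\le Eb$, so it cannot tell a barely reliable decision from a very reliable one. Asking instead that $z\ge t$ hold surely gives

$$P_S(t)=-\log\Pr(b\ge t),$$

which is the function that governs the joint chance constraint $\Pr(g(x)\le b)\ge1-\alpha$.

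For chance constraints, the convexity result of [3] (Proposition 6 there) has to assume concavity of the probabilities. Prékopa's theorem [16] makes $P_S$ convex when $b$ is log-concave. This leaves out discrete data, such as demands or failures that come from many independent sources. The question studied here is how much of the distribution-free convexity of $P_E$ survives in $P_S$.

Let $b=\xi_1+\dots+\xi_n$, where the $\xi_j$ are independent and each takes values in a set of Euclidean diameter at most $\rho$. Their laws are otherwise arbitrary. Our main result, stated in Chap. 1, gives for every convex combination

$$\Pr\Big(b\ge\sum_k\lambda_kt_k-(\kappa+40)\rho\,\mathbf 1\Big)\ \ge\ \prod_k\Pr(b\ge t_k)^{\lambda_k}.$$

The fluctuations of $b$ can be of order $\rho\sqrt n$, while the margin has the size of a single source. The inequality holds for general convex sets as well as orthants. It holds at all probability levels, down to the probability of a single outcome. At that extreme it is the Komlós bound, and the best possible coefficient of $\rho$ lies between $\kappa/2$ and $\kappa+40$.

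The proof has two parts. In Chap. 2 we interpolate between the conditional laws of the sources. This produces a random outcome whose relative entropy is smaller than required, but whose sum misses the target set by a martingale. In Chap. 3 we show that the entropy saved is enough to pay for correcting the outcome, in hindsight, to within a constant in every coordinate. This second step is the main new argument.

In Chap. 4 we obtain a convex penalty $P_C$, given by a dual formula like that of $P_E$, with

$$P_S(t-(\kappa+40)\rho\mathbf 1)\le P_C(t)\le P_S(t).$$

We use it to bound duality gaps. In Chap. 5 we return to $P_E$. After a margin of order $\rho$, it underestimates $P_S$ by at most $\frac m2\log(18(1+n/m))$.

The closest earlier work is of three kinds.

*Discrete Brunn–Minkowski inequalities.* These were proved by Ollivier and Villani [15], Gozlan, Roberto, Samson and Tetali [7], Klartag and Lehec [11], and Halikias, Klartag and Slomka [9]. They round coordinate by coordinate. When applied to the sources and passed through the sum, they give a margin that grows with $n$.

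*Convexity and balancing of sums.* The Shapley–Folkman–Starr theorem [17] and the balancing theorems of Banaszczyk [2] and of Guo, Fang and Lu [8] produce one good outcome, but do not compare probabilities. Akbas and Sra [1] also count the balanced signings of vectors $v_j$. Their bound concerns a box at the origin and is exponentially small in $\sum|v_j|^2$.

*Approximation of chance constraints.* Dentcheva, Prékopa and Ruszczyński [6] study the convexification of discrete chance constraints and its dual. Normal approximation over rectangles [5] gives log-concavity up to an additive error in probability, which says nothing at levels below that error.

The techniques we borrow are credited where they are used.

## CHAPTER 1 - THE SURE ENTROPIC PENALTY

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $I(Q,P)=\int\log(dQ/dP)\,dQ$ for the relative entropy. Among the laws concentrated on an event $A$ of positive probability, $I(\cdot,P)$ is minimized by $P(\cdot\,|A)$, with value $-\log P(A)$. Therefore

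$$P_S(t)=\inf\{I(f_z,f_b):\ z\ge t\ \text{a.s.}\}=-\log\Pr(b\ge t).$$

We call $P_S$ the *sure entropic penalty*. It is nonnegative, nondecreasing and lower semicontinuous.

We say that $b$ has *grain* $\rho$ if

$$b=b_0+\xi_1+\dots+\xi_n$$

with independent summands, where $b_0$ is log-concave (possibly constant) and each *source* $\xi_j$ takes values in a set of Euclidean diameter at most $\rho$. Limits in distribution of such vectors are also said to have grain $\rho$.

Two balancing theorems will be used.

**Komlós bound** ([8]; see also [1], Corollary 4.1). There is an absolute constant $\kappa$ such that, in every dimension, any finitely many vectors with $|v_j|\le1$ admit signs with $\|\sum\pm v_j\|_\infty\le\kappa$. We let $\kappa$ be the least such constant.

**Banaszczyk's theorem** [2]. If a convex body has standard Gaussian measure at least $1/2$, then any finitely many vectors with $|v_j|\le1/5$ admit signs for which $\sum\pm v_j$ lies in the body.

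**Theorem 1:** Let $b$ have grain $\rho$. Let $K_1,\dots,K_l\subset R^m$ be nonempty closed convex sets, let $\lambda_k>0$ with $\sum\lambda_k=1$, and put $K=\sum\lambda_kK_k$. Then

$$\Pr(\operatorname{dist}(b,K)\le r)\ \ge\ \prod_{k=1}^l\Pr(b\in K_k)^{\lambda_k}\tag{1}$$

in each of the following cases.

(a) The distance is taken in the norm $\|\cdot\|_\infty$, and $r=(\kappa+40)\rho$.

(b) The distance is taken in an arbitrary norm $\|\cdot\|$, and $r=C\rho\,E\|G\|$. Here $G$ is a standard Gaussian vector in $R^m$ and $C$ is an absolute constant.

The proof is given at the end of Chap. 3. For $\rho=0$ the statement is Prékopa's theorem. Taking $K_k=\{z:z\ge t_k\}$ in (a) gives

$$P_S\Big(\sum\lambda_kt_k-r\mathbf 1\Big)\le\sum\lambda_kP_S(t_k),\qquad r=(\kappa+40)\rho.\tag{2}$$

**Example 1:** (Binomial and Poisson variates.) Let $b=A\nu$, where the $\nu_j$ are independent binomial or Poisson variables. Suppose that $A$ has entries in $[-1,1]$, with at most $d$ nonzero entries per column. Then $b$ has grain $\sqrt d$. The margin is $(\kappa+40)\sqrt d$, whatever the size of $A$ and the means of the $\nu_j$.

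The order $\sqrt d$ in (1) cannot be improved. Let $A$ be a $d\times d$ Hadamard matrix, let $\nu$ be uniform on $\{0,1\}^d$, and take $K_1=\{0\}$, $K_2=\{A\mathbf 1\}$ with equal weights. Every vector $A(\nu-\mathbf 1/2)$ has Euclidean length $d/2$, and hence a coordinate of size at least $\sqrt d/2$.

**Example 2:** (Signed sums.) Let $b=\sum\varepsilon_jv_j$ with independent fair signs and $|v_j|\le1$, so that the grain is $2$. Let $L$ be a symmetric closed convex set. Taking $K_{1,2}=\pm z+L$ with equal weights gives

$$\Pr(b\in z+L)\le\Pr(\operatorname{dist}_\infty(b,L)\le2\kappa+80)\qquad\text{for every }z.$$

This is a discrete form of Anderson's inequality. With $L=\{0\}$ and $z=\sum v_j$ the left side is positive, so a balanced signing exists. The same argument shows that no coefficient smaller than $\kappa/2$ can replace $\kappa+40$ in (a).

**Example 3:** (Matrix inequalities.) Let $b$ be a symmetric $d\times d$ random matrix with grain $\rho$ in the Frobenius norm. Apply (b) with the operator norm, for which $E\|G\|$ is of order $\sqrt d$. It follows that $t\mapsto\Pr(b\succeq t)$ is log-concave up to a shift by $O(\rho\sqrt d)$ times the identity.

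**Remark 1:** General constraints $g(x,b)\ge a$ are covered when $b$ has grain $\rho$ and each $g_i$ is jointly concave, and $L$-Lipschitz in $b$ for $\|\cdot\|_\infty$. Apply (a) to the sets $\{z:g(x_k,z)\ge a\}$. For $\bar x=\sum\lambda_kx_k$ this gives

$$\Pr(g(\bar x,b)\ge a-Lr\mathbf 1)\ge\prod_k\Pr(g(x_k,b)\ge a)^{\lambda_k}.$$

## CHAPTER 2 - AN INTERPOLATION OF THE SOURCES

In this chapter, and in the next one up to the proof of Theorem 1, we assume that $b=\sum\xi_j$. Each $\xi_j$ has a law $P_j$ with finite support $\Omega_j$ of diameter at most $1$. Put $P=P_1\otimes\dots\otimes P_n$.

A *scheme* consists of two things:

- A random sequence $\eta=(\eta_1,\dots,\eta_n)\in\prod\Omega_j$, with law $Q$. We write $q_j$ for the conditional law of $\eta_j$ given $\eta_{<j}$.
- Symmetric functions $D_j(a,a')\in[0,1]$ on the support of $q_j$, which vanish on the diagonal and depend only on $\eta_{<j}$.

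Sums and minima over $a$ or $a'$ at step $j$ always run over the support of $q_j$. Define

$$T_j\phi(a)=\phi(a)+\sum_{a'}q_j(a')D_j(a,a')\,[\phi(a')-\phi(a)].\tag{3}$$

This is a Markov operator, and by symmetry it preserves $q_j$. The *targets* of the scheme are

$$\bar\eta_j=\eta_j+\sum_{a'}q_j(a')D_j(\eta_j,a')(a'-\eta_j),$$

and its *spread* is

$$\delta=E\sum_j\sum_{a,a'}q_j(a)q_j(a')D_j(a,a')^2 .$$

The next lemma uses a step-by-step coupling in the manner of Marton [14] and of [7]. The particular coupling is chosen so that $D_j$ comes out symmetric.

**Lemma 1:** Let $K_k$, $\lambda_k$ and $K$ be as in Theorem 1, with $p_k=\Pr(b\in K_k)>0$. There is a scheme such that $\sum_j\bar\eta_j\in K$ surely, and

$$I(Q,P)+\tfrac12\delta\le\sum_k\lambda_k\log(1/p_k).\tag{4}$$

**Proof:** Let $Q_k=P(\cdot\,|\,b\in K_k)$. Draw an index $k$ with probabilities $\lambda_k$. We construct $\eta$ together with a hidden sequence $\omega$.

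At step $j$ put

$$\mu_j=Q_k(\cdot\,|\,\omega_{<j}),\qquad q_j=E[\mu_j\,|\,\eta_{<j}],\qquad\theta(a)=\mu_j(a)/q_j(a).$$

Draw $\eta_j$ from $q_j$, independently of $(k,\omega_{<j})$ given $\eta_{<j}$. If $\eta_j=a$, set $\omega_j=a'\ne a$ with probability $q_j(a')(\theta(a')-\theta(a))_+$, and otherwise set $\omega_j=a$. These probabilities sum to at most $\sum q_j\theta=1$.

Given the whole past, the probability that $\omega_j=a'$ equals

$$q_j(a')+\sum_aq_j(a)q_j(a')[\theta(a')-\theta(a)]=\mu_j(a').$$

Hence, given $k$, the sequence $\omega$ has law $Q_k$.

Each $\eta_j$ is drawn independently of the hidden past. So $k$ is independent of $\eta$, and the conditional law of $\omega_j$ given $\eta$ depends only on $\eta_{\le j}$. For $a'\ne\eta_j$ it is

$$\Pr(\omega_j=a'\,|\,\eta)=q_j(a')D_j(\eta_j,a'),\qquad D_j(a,a')=E[(\theta(a')-\theta(a))_+\,|\,\eta_{<j}].$$

Since $E[\theta(a)|\eta_{<j}]=1$ for every $a$, we have

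$$D_j(a,a')=\tfrac12E\big[\,|\theta(a')-\theta(a)|\ \big|\ \eta_{<j}\big].$$

This is symmetric and at most $1$. Moreover $\bar\eta_j=E[\omega_j|\eta]$. By convexity of the $K_k$,

$$\sum_j\bar\eta_j=\sum_k\lambda_kE\Big[\sum_j\omega_j\,\Big|\,\eta,k\Big]\in K.$$

The chain rule for relative entropy gives

$$\sum_k\lambda_k\log(1/p_k)=\sum_jEI(\mu_j,P_j)=I(Q,P)+\sum_jEI(\mu_j,q_j).$$

Put $e(a)=E[\,|\theta(a)-1|\ |\,\eta_{<j}]$. Pinsker's inequality, applied to the density $\theta(a)$, yields

$$E[I(\mu_j,q_j)\,|\,\eta_{<j}]=\sum_aq_j(a)E[\theta(a)\log\theta(a)\,|\,\eta_{<j}]\ge\tfrac12\sum_aq_j(a)e(a)^2.$$

Finally $D_j(a,a')\le\frac12(e(a)+e(a'))$, so $D_j(a,a')^2\le\frac12(e(a)^2+e(a')^2)$. This proves (4). □

The error $\sum(\eta_j-\bar\eta_j)$ is a martingale whose mean square is at most $\delta$. This can be as large as a multiple of $\sum\lambda_k\log(1/p_k)$, so $\eta$ itself does not give a constant margin.

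## CHAPTER 3 - A DUAL REPRESENTATION OF THE COST OF ROUNDING

We need two properties of a norm $\|\cdot\|$, whose dual norm is denoted $\|\cdot\|_*$.

**(B)** Any finitely many vectors with $|v_j|\le1$ admit signs with $\|\sum\pm v_j\|\le\kappa_0$.

**(M)** There is a probability law $\pi$ on $R^m$, and for every $u\in R^m$ a law $\pi_u$ with mean $u$, such that

$$I(\pi_u,\pi)\le\tau\|u\|_*,\qquad\int e^{v^T(z-u)}\pi_u(dz)\le M\quad\text{for all }|v|\le1.$$

**Lemma 2:** (a) The norm $\|\cdot\|_\infty$ satisfies (B) and (M) with $\kappa_0=\kappa$, $\tau=4/3$ and $M=5/2$.

(b) Every norm with $E\|G\|=1$ satisfies (B) and (M) with absolute constants.

**Proof:** (a) Let $\pi$ have density proportional to $e^{-4\|z\|_1/3}$, and let $\pi_u$ be its translate by $u$. The logarithm of the density ratio is at most $\frac43\|u\|_1$. The exponential moment equals $\prod_i(1-9v_i^2/16)^{-1}\le16/7<5/2$.

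(b) The ball of radius $2$ has Gaussian measure at least $1/2$, by Markov's inequality. So Banaszczyk's theorem gives $\kappa_0=10$. Also $|u|\le2\|u\|_*$, because $E|u^TG|\le\|u\|_*$.

Sudakov's inequality ([12], Theorem 3.18) says that a set $U$ with $E\sup_{u\in U}u^TG=w$ has a Euclidean $\epsilon$-net in $U$ with at most $\exp(C_0w^2/\epsilon^2)$ points. Thus for each integer $i\ge1$ the set $\{\|u\|_*\le i\}$ contains a symmetric $\sqrt i$-net $U_i$ with at most $2e^{C_0i}$ points.

Choose $i$ with probability $(e^3-1)e^{-3i}$, choose $Y$ uniformly in $U_i$, and let $\pi$ be the law of $Y+G$ with $G$ independent. This law has mean zero. Since $|Y|\le2i$, the integrals $\int e^{v^Tz}d\pi$, $|v|\le1$, are bounded by an absolute constant.

Let $\Gamma_u$ be the law of $u+G$. Comparing $\pi$ with its component at the nearest net point gives

$$I(\Gamma_u,\pi)\le(C_0+4)i\qquad\text{if }\|u\|_*\le i.$$

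Put $s=\|u\|_*$. Take $\pi_u=\Gamma_u$ if $s\ge1$, take $\pi_u=(1-s)\pi+s\Gamma_{u/s}$ if $0<s<1$, and take $\pi_0=\pi$. By convexity of $I$ we may use $\tau=2(C_0+4)$. The exponential moments are bounded, since $|u|$ and $|u/s|$ are at most $2$ when $0<s<1$. □

The next lemma is the halving argument of Lovász, Spencer and Vesztergombi [13], with a cost attached.

**Lemma 3:** Assume (B). Let $\nu_j$ be a probability vector on $\Omega_j$ with mean $\bar\nu_j$, and let $w_j$ be a real function on its support. There are points $\zeta_j$ in the supports with

$$\Big\|\sum_j(\zeta_j-\bar\nu_j)\Big\|\le\kappa_0,\qquad\sum_jw_j(\zeta_j)\le\sum_j\sum_a\nu_j(a)w_j(a).$$

**Proof:** There are finitely many possible $\zeta$, so by approximation we may assume that all weights are multiples of $2^{-i}$.

If $i\ge1$, each $\nu_j$ has an even number of atoms whose weight is an odd multiple of $2^{-i}$. Pair these atoms, and apply (B) to the differences within the pairs, for all $j$ together. Move mass $2^{-i}$ within each pair in the direction given by its sign. After reversing all signs if necessary, the cost does not increase.

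The sum of the means moves by at most $2^{-i}\kappa_0$, and the weights become multiples of $2^{1-i}$. Repeat until $i=0$. □

We now attach random prices, called *heights*, to the possible changes of an outcome. Put $\Lambda(s)=2s+s^2$. After $\eta_j$ is drawn, set $h_j(\eta_j)=0$. For $a'\ne\eta_j$ draw independent variables $h_j(a')\in[0,\infty]$ with

$$\Pr(h_j(a')>s)=\exp\{-q_j(a')D_j(\eta_j,a')^2\Lambda(s)\},\qquad s\ge0.\tag{5}$$

The heights have no influence on the later values of $\eta$. The intensity in (5) is *quadratic* in $D_j$, like the entropy saved in (4). The next lemma shows that it nevertheless compensates for an error that is *linear* in $D_j$.

**Lemma 4:** Condition on everything drawn before step $j$. For every real function $\phi$ on the support of $q_j$,

$$E\exp\Big\{\min_{a'}[\phi(a')+h_j(a')]-T_j\phi(\eta_j)\Big\}\le1.\tag{6}$$

**Proof:** Drop the index $j$. Given $\eta=a$, write $\Delta=\phi(a)-\phi(a')$ and $D=D(a,a')$. The exponent in (6) is $X-Y$, where

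$$X=\sum_{a'}q(a')D\Delta,\qquad Y=\max_{a'}[\Delta-h(a')]\ge0.$$

For $y\ge0$, (5) gives

$$\Pr(Y\le y\,|\,a)=\exp\Big\{-\sum_{a'}q(a')D^2\Lambda((\Delta-y)_+)\Big\}.$$

Use $E[e^{-Y}|a]=\int_0^\infty e^{-y}\Pr(Y\le y|a)\,dy$, and apply Jensen's inequality to the average over $a'$. We obtain

$$E[e^{X-Y}|\,a]\le\sum_{a'}q(a')e^{D\Delta}J(\Delta),\qquad J(\Delta)=\int_0^\infty e^{-y-D^2\Lambda((\Delta-y)_+)}dy.$$

Note that $J(\Delta)=1$ for $\Delta\le0$. Average over $a$, and pair $(a,a')$ with $(a',a)$. It then suffices to show, for fixed $D\in[0,1]$ and all $\Delta\ge0$, that $e^{D\Delta}J(\Delta)+e^{-D\Delta}\le2$. Equivalently,

$$J(\Delta)\le\bar J(\Delta):=2w-w^2,\qquad w=e^{-D\Delta}.\tag{7}$$

First we check that

$$2e^{-s}-e^{-2s}\ge e^{-s^2}\qquad(s\ge0).$$

This says that $e^{-s}+e^{s-s^2}\le2$. For $s\ge1$ both terms are at most $1$. For $0\le s\le1$ their sum is $2e^{-s^2/2}\cosh(s-s^2/2)\le2$.

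Now $J(0)=\bar J(0)=1$ and $J'+J=e^{-D^2\Lambda(\Delta)}$. By the arithmetic–geometric mean inequality,

$$\bar J'+\bar J=(1-D)(2w-w^2)+Dw^2\ge(2w-w^2)^{1-D}w^{2D}\ge e^{-D^2\Delta^2-2D^2\Delta}.$$

The last expression is $e^{-D^2\Lambda(\Delta)}$. Hence $e^\Delta(\bar J-J)$ is nondecreasing, and (7) follows. □

**Proposition 1:** Assume (B) and (M), and put $r=\kappa_0+(8M+10)\tau$. If a scheme satisfies $\sum\bar\eta_j\in K$ surely, then

$$-\log\Pr(\operatorname{dist}(b,K)\le r)\le I(Q,P)+\tfrac12\delta.$$

**Proof:** Put $N=4M+5$ and $\gamma=2/N+2/N^2$. Then $r=\kappa_0+2N\tau$, and

$$(1+M)\gamma=\frac{N^2-1}{2N^2}<\frac12.\tag{8}$$

The density of $h_j(a')$ is at most $q_j(a')D_j(\eta_j,a')^2\Lambda'(s)$. Therefore

$$E[e^{-Nh_j(a')}\,|\,\eta]\le\gamma\,q_j(a')D_j(\eta_j,a')^2\qquad(a'\ne\eta_j).\tag{9}$$

Define

$$R_j(a,a')=1_{\{a=a'\}}+\gamma q_j(a')D_j(a,a')^2,\qquad Z_j(a)=\sum_{a'}R_j(a,a'),$$

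$$c_j(a)=\log\frac{q_j(a)Z_j(a)}{P_j(a)}.$$

These depend only on $\eta_{<j}$. Since $T_j$ preserves $q_j$ and $\log Z_j\le Z_j-1$,

$$E\sum_jT_jc_j(\eta_j)\le I(Q,P)+\gamma\delta.\tag{10}$$

Let $A=\{\zeta\in\prod\Omega_j:\operatorname{dist}(\sum\zeta_j,K)\le r\}$. The *cost of rounding* is the random variable

$$V=\min_{\zeta\in A}\sum_j[c_j(\zeta_j)+Nh_j(\zeta_j)],$$

where each $\zeta_j$ is restricted to the support of $q_j$.

*Step 1. The cost bounds the probability.* This step is in the spirit of the perturbation bounds of Hazan and Jaakkola [10].

Bound $e^{-V}$ by the sum of the corresponding terms over $\zeta\in A$. Then use (9), the conditional independence of the heights, and the symmetry of $q_j(a)R_j(a,a')$:

$$Ee^{-V}\le\sum_{\zeta\in A}\sum_\eta\prod_j\frac{q_j(\eta_j)R_j(\eta_j,\zeta_j)P_j(\zeta_j)}{q_j(\zeta_j)Z_j(\zeta_j)}=\sum_{\zeta\in A}P(\zeta)\sum_\eta\prod_j\frac{R_j(\zeta_j,\eta_j)}{Z_j(\zeta_j)}.$$

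Terms in which some $q_j(\zeta_j)$ vanishes are omitted. Summing over $\eta_n$, then over $\eta_{n-1}$, and so on, shows that the inner sum is at most $1$. By Jensen's inequality,

$$-\log P(A)\le EV.\tag{11}$$

*Step 2. The dual representation.* Fix $\eta$ and the heights. Consider the convex program

$$\min\Big\{\sum_j\sum_a\nu_j(a)[c_j(a)+Nh_j(a)]:\ \Big\|\sum_j(\bar\nu_j-\bar\eta_j)\Big\|\le2N\tau\Big\}.$$

Here $\nu_j$ ranges over probability vectors on the points of finite height. The program is almost surely feasible, since the transition probabilities of $T_j$ from $\eta_j$ have mean $\bar\eta_j$. By Lemma 3 and $\sum\bar\eta_j\in K$, its value is at least $V$.

For $s>0$ and $u\in R^m$ put

$$B_j^s(u)=\min_a[c_j(a)+u^Ta+sh_j(a)]-T_jc_j(\eta_j)-u^T\bar\eta_j.$$

The $\nu_j$ range over compact simplices, so the minimax theorem applies to the Lagrangian. It gives

$$V\le\sum_jT_jc_j(\eta_j)+\sup_u\Big\{\sum_jB_j^N(u)-2N\tau\|u\|_*\Big\}.\tag{12}$$

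*Step 3. Averaging over the multipliers.* We control the supremum in (12) by a PAC-Bayes perturbation of $u$, as in Catoni and Giulini [4]. Let

$$W=\int\exp\Big\{\frac1{2N}\sum_jB_j^{2N}(z)\Big\}\pi(dz).$$

For fixed $z$, apply Lemma 4 with $\phi(a)=(c_j(a)+z^Ta)/2N$, successively for $j=n,\dots,1$. This shows that $EW\le1$. The Gibbs variational inequality and (M) give, simultaneously for all $u$,

$$\sum_j\int B_j^{2N}\,d\pi_u\le2N\log W+2N\tau\|u\|_*.\tag{13}$$

To return from $z$ to $u$, split $2Nh_j$ into two equal parts:

$$B_j^{2N}(z)\ge B_j^N(u)+(z-u)^T(\eta_j-\bar\eta_j)+\min_a[Nh_j(a)+(z-u)^T(a-\eta_j)].$$

In the last minimum, the term $a=\eta_j$ is zero, and each other term $y$ satisfies $y\ge-e^{-y}$. So the minimum is at least

$$-\sum_{a\ne\eta_j}\exp\{-Nh_j(a)-(z-u)^T(a-\eta_j)\}.$$

Integrate with respect to $\pi_u$, which has mean $u$. Since $|a-\eta_j|\le1$, (M) yields

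$$B_j^N(u)\le\int B_j^{2N}\,d\pi_u+M\sum_{a\ne\eta_j}e^{-Nh_j(a)}.\tag{14}$$

By (13) and (14), the supremum in (12) is at most

$$2N\log W+M\sum_j\sum_{a\ne\eta_j}e^{-Nh_j(a)}.$$

Its expectation is at most $M\gamma\delta$, by (9) and $E\log W\le0$. Together with (10) and (12) this gives

$$EV\le I(Q,P)+(1+M)\gamma\delta.$$

The proposition now follows from (8) and (11). □

**Proof of Theorem 1:** We may assume that the right side of (1) is positive and that $\rho>0$. By scaling we may take $\rho=1$ and, in case (b), $E\|G\|=1$.

Suppose first that $b_0=0$ and that the sources take finitely many values. Then (1) follows from Lemma 1, Lemma 2 and Proposition 1. In case (a) the margin is $\kappa+30\cdot\frac43=\kappa+40$.

Next add a log-concave $b_0$. Write $S=\sum\xi_j$, and put

$$u_k(z)=\Pr(z+S\in K_k),\qquad w(z)=\Pr(\operatorname{dist}(z+S,K)\le r).$$

The case already proved, applied to the sets $K_k-z_k$, gives $w(\sum\lambda_kz_k)\ge\prod u_k(z_k)^{\lambda_k}$. The Prékopa–Leindler inequality [16] for the law of $b_0$ turns this into $Ew(b_0)\ge\prod(Eu_k(b_0))^{\lambda_k}$, which is (1).

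Finally, suppose that $b^{(i)}\to b$ in distribution and that each $b^{(i)}$ satisfies (1) for all choices of the sets. Apply (1) to the closed $\epsilon$-neighborhoods of the $K_k$. The portmanteau theorem gives (1) for $b$ with $r+\epsilon$ in place of $r$. Let $\epsilon\to0$.

This covers arbitrary bounded sources, which are uniform limits of finitely valued ones with no larger diameter. It also covers the limits allowed in the definition of grain. □

## CHAPTER 4 - THE DUAL PROBLEM FOR CHANCE CONSTRAINED RHS PROGRAMS

Throughout this chapter $b$ has grain $\rho$, and $r=(\kappa+40)\rho$.

The dual representation of $P_E$ in [3] is built from the function $\log Ee^{y^Tb}$. Its counterpart for sure constraints is

$$\psi_S(y)=\sup_t\{y^Tt+\log\Pr(b\ge t)\},\qquad y\ge0.$$

By Markov's inequality, $\psi_S(y)\le\log Ee^{y^Tb}$. Define

$$P_C(t)=\sup_{y\ge0}\{y^Tt-\psi_S(y)\}.$$

**Proposition 2:** The function $P_C$ is convex, nondecreasing and lower semicontinuous, and

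$$P_S(t-r\mathbf 1)\le P_C(t)\le P_S(t)\qquad\text{for all }t.\tag{15}$$

**Proof:** Since $P_S$ is nondecreasing, its conjugate is infinite outside the nonnegative orthant. So $P_C$ is the biconjugate of the proper nonnegative function $P_S$, that is, the closure of its convex hull. This gives the upper bound.

By (2), the function $P_S(\cdot-r\mathbf 1)$ lies below the convex hull of $P_S$. Being lower semicontinuous, it also lies below the closure. □

Let $X$ be a nonempty compact convex set, and let $g_0,g_1,\dots,g_m$ be continuous convex functions on $X$. Fix $p>0$ and $0<\alpha<1$. The penalized and the chance constrained programs with margin $s$ are

$$(\mathrm{DP}_s)\qquad\inf_{x\in X}\{g_0(x)+pP_S(g(x)-s\mathbf 1)\},$$

$$(\mathrm{CC}_s)\qquad\inf_{x\in X}\{g_0(x):\ \Pr(b\ge g(x)-s\mathbf 1)\ge1-\alpha\}.$$

Neither is convex in general. Put

$$h(y)=\min_{x\in X}\{g_0(x)+y^Tg(x)\},\qquad\mathcal Z=\{t:\Pr(b\ge t)\ge1-\alpha\}.$$

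The Lagrangian duals at margin zero are the concave programs

$$\text{(DD)}\quad\sup_{y\ge0}\{h(y)-p\psi_S(y/p)\},\qquad\qquad\text{(DCC)}\quad\sup_{y\ge0}\Big\{h(y)-\sup_{t\in\mathcal Z}y^Tt\Big\}.$$

The second is the dual studied in [6].

**Theorem 2:** Under the assumptions of this chapter,

$$\inf(\mathrm{DP}_r)\le\sup(\mathrm{DD})\le\inf(\mathrm{DP}_0),\qquad\inf(\mathrm{CC}_r)\le\sup(\mathrm{DCC})\le\inf(\mathrm{CC}_0).$$

**Proof:** Since $X$ is compact, the minimax theorem gives

$$\sup(\mathrm{DD})=\min_{x\in X}\{g_0(x)+pP_C(g(x))\}.$$

The first pair of inequalities follows from (15).

The set $\mathcal Z$ is nonempty and contains every vector below any of its points. So the minimax theorem also gives

$$\sup(\mathrm{DCC})=\inf\{g_0(x):\ x\in X,\ g(x)\in\operatorname{cl\,conv}\mathcal Z\}.$$

We have $P_C\le-\log(1-\alpha)$ on $\mathcal Z$, and hence on its closed convex hull. By (15), $\operatorname{cl\,conv}\mathcal Z\subset\mathcal Z+r\mathbf 1$. This proves the second pair. □

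In particular, an optimal solution of the convexified chance constrained program costs no more than the true optimum. After each constraint is relaxed by $r$, it has the full required reliability $1-\alpha$.

**Remark 2:** Apply the construction of [3] to the indicator of the event $\{g(x)\le b\}$, as in the program called (CCDP) there. The resulting penalty is $H(P_S(g(x)))$. Here $H(s)=0$ for $e^{-s}\ge1-\alpha$, and otherwise

$$H(s)=(1-\alpha)\log\frac{1-\alpha}{e^{-s}}+\alpha\log\frac{\alpha}{1-e^{-s}}.$$

The function $H$ is convex and nondecreasing. So $H(P_C(g(x)))$ is convex, and it lies between the penalties with margins $r$ and $0$. For right-hand sides of grain $\rho$, the concavity assumption in Proposition 6 of [3] can thus be dropped at the price of the margin, and the constraints need not be independent.

**Remark 3:** These results are structural. We do not claim an efficient method for evaluating $P_C$ or $\psi_S$.

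## CHAPTER 5 - APPROXIMATION BY THE PENALTY IN THE MEAN

The penalty $P_E$ is much easier to compute than $P_S$. Theorem 1 shows what it guarantees about actual feasibility.

**Theorem 3:** Let $b=\xi_1+\dots+\xi_n$, with independent sources of Euclidean diameter at most $\rho$, where $\rho>0$. Then, for every $t$, $P_E(t)\le P_S(t)$ and

$$P_S\big(t-(\kappa+41)\rho\mathbf 1\big)\le P_E(t)+\frac m2\log\Big(18\Big(1+\frac nm\Big)\Big).\tag{16}$$

**Proof:** The first inequality holds because $z\ge t$ a.s. implies $Ez\ge t$.

For (16), take any law with mean at least $t$ and finite relative entropy $I_0$ with respect to the law of $b$. Its density, as a function of $\sum\xi_j$, defines a law of the sources with the same relative entropy. Replace that law by the product of its marginals. This preserves the mean of the sum and does not increase the relative entropy.

Let $z$ be the sum under this product law, and let $\sigma_i^2$ be the variance of $z_i$. By independence, $\sum\sigma_i^2\le n\rho^2/2$.

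Round down coordinatewise. Let $\rho\lfloor z/\rho\rfloor$ take the finitely many values $t_k$ with probabilities $\lambda_k>0$, and let $p_k=\Pr(\rho\lfloor b/\rho\rfloor=t_k)$. Then $\sum\lambda_kt_k\ge t-\rho\mathbf 1$ and $P_S(t_k)\le\log(1/p_k)$. By (2) and the data processing inequality, the left side of (16) is at most

$$\sum\lambda_k\log\frac{\lambda_k}{p_k}+\sum\lambda_k\log\frac1{\lambda_k}\ \le\ I_0+\sum\lambda_k\log\frac1{\lambda_k}.$$

An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. To see this, add an independent uniform variable on $[0,1]$ and compare with a Normal one. The variance of $\lfloor z_i/\rho\rfloor$ is at most $(\sigma_i/\rho+\frac12)^2\le2\sigma_i^2/\rho^2+\frac12$. By subadditivity of entropy and concavity of the logarithm,

$$\sum\lambda_k\log\frac1{\lambda_k}\le\frac12\sum_i\log\Big(2\pi e\Big(\frac{2\sigma_i^2}{\rho^2}+\frac7{12}\Big)\Big)\le\frac m2\log\Big(18\Big(1+\frac nm\Big)\Big).$$

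Take the infimum over the initial law. □

**Remark 4:** The order $m\log(n/m)$ in (16) cannot be reduced when $n/m$ is large. Let $b=(S,-S)$, where $S$ consists of $m/2$ independent simple random walks with $2n/m$ steps each. Then $P_E(0)=0$. For any fixed margin $s$, the local limit theorem gives

$$P_S(-s\mathbf 1)\ge\frac m4\log\frac nm-O(m).$$

So feasibility in the mean does leave a real gap. By Proposition 2, that gap can be removed without giving up convexity, at the price of a margin proportional to the size of one source.

## REFERENCES

[1] Akbas, E. and Sra, S. [2026]: "Boolean Small-Ball Inequalities for Discrepancy Theory", arXiv:2609.20785.

[2] Banaszczyk, W. [1998]: "Balancing Vectors and Gaussian Measures of n-Dimensional Convex Bodies", *Random Structures and Algorithms*, Vol. 12, pp. 351-360.

[3] Ben-Tal, A. [1983]: "The Entropic Penalty Approach to Stochastic Programming", Research Report CCS 454, The University of Texas at Austin. Journal version: *Math. Oper. Res.*, Vol. 10 (1985), pp. 263-279.

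[4] Catoni, O. and Giulini, I. [2017]: "Dimension-Free PAC-Bayesian Bounds for Matrices, Vectors, and Linear Least Squares Regression", arXiv:1712.02747.

[5] Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. [2026]: "Sharp High-Dimensional Gaussian Approximations over Rectangles without Covariance Restrictions", arXiv:2611.21474.

[6] Dentcheva, D., Prékopa, A. and Ruszczyński, A. [2000]: "Concavity and Efficient Points of Discrete Distributions in Probabilistic Programming", *Math. Programming*, Vol. 89, pp. 55-77.

[7] Gozlan, N., Roberto, C., Samson, P.-M. and Tetali, P. [2014]: "Displacement Convexity of Entropy and Related Inequalities on Graphs", *Probab. Theory Related Fields*, Vol. 160, pp. 47-94.

[8] Guo, S., Fang, E.X. and Lu, J. [2026]: "Vector Balancing via Directional Total Variation", arXiv preprint.

[9] Halikias, D., Klartag, B. and Slomka, B.A. [2019]: "Discrete Variants of Brunn-Minkowski Type Inequalities", arXiv:1911.04392.

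[10] Hazan, T. and Jaakkola, T. [2012]: "On the Partition Function and Random Maximum A-Posteriori Perturbations", *Proc. 29th International Conference on Machine Learning*.

[11] Klartag, B. and Lehec, J. [2019]: "Poisson Processes and a Log-Concave Bernstein Theorem", *Studia Math.*, Vol. 247, pp. 85-107.

[12] Ledoux, M. and Talagrand, M. [1991]: *Probability in Banach Spaces*, Springer, Berlin.

[13] Lovász, L., Spencer, J. and Vesztergombi, K. [1986]: "Discrepancy of Set-Systems and Matrices", *European J. Combin.*, Vol. 7, pp. 151-160.

[14] Marton, K. [1996]: "A Measure Concentration Inequality for Contracting Markov Chains", *Geom. Funct. Anal.*, Vol. 6, pp. 556-571.

[15] Ollivier, Y. and Villani, C. [2012]: "A Curved Brunn-Minkowski Inequality on the Discrete Hypercube, or: What Is the Ricci Curvature of the Discrete Hypercube?", *SIAM J. Discrete Math.*, Vol. 26, pp. 983-996.

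[16] Prékopa, A. [1973]: "On Logarithmic Concave Measures and Functions", *Acta Sci. Math. (Szeged)*, Vol. 34, pp. 335-343.

[17] Starr, R.M. [1969]: "Quasi-Equilibria in Markets with Non-Convex Preferences", *Econometrica*, Vol. 37, pp. 25-38.
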